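# Second Order Stein, Pathwise: SURE for SURE as a Brownian Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a standard normal vector $z$, the Second Order Stein formula says that $\xi=z^\top f(z)-\operatorname{div}f(z)$ has variance $\mathbb E[V]$, where $V=\|f(z)\|^2+\operatorname{trace}((\nabla f(z))^2)$. We ask what the realized value of $V$ measures, and show that it measures time: $\xi$ is a Brownian motion evaluated at a stopping time $\tau$ close to $V$. If $f$ is an $L$-Lipschitz gradient, then $\mathbb E[(\tau-V)^2]\le 36L^2\,\mathbb E[V]$ in every dimension, which is sharp up to the constant. Similar bounds hold for general Lipschitz and Sobolev fields.

Thus SURE for SURE estimates the clock of the error of Stein's Unbiased Risk Estimate (SURE), whether or not it is consistent for the variance. We derive three consequences for convex penalized least squares. (1) The joint limit laws of the error of SURE and of SURE for SURE are exactly the laws of a Brownian motion and its stopping time, the latter confined to a window of unit length. (2) A confidence bound for the loss built from these quantities is asymptotically valid for all convex penalties if and only if it is a time-uniform boundary for Brownian motion. In particular, studentizing by SURE for SURE has worst-case coverage zero, while studentizing by its conservative version exactly doubles the nominal one-sided level. (3) SURE is asymptotically normal when SURE for SURE is consistent, and we give a criterion for consistency that applies to the Elastic Net.

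## 1. Introduction

### 1.1. The Second Order Stein formula

Let $z\sim N(0,I_n)$, and let $f:\mathbb R^n\to\mathbb R^n$ and its weak derivative be square integrable. Define

$$
\xi(f)=z^\top f(z)-\operatorname{div}f(z),\qquad 
V(f)=\|f(z)\|^2+\operatorname{trace}\big((\nabla f(z))^2\big).
$$

Then $\mathbb E[\xi]=0$ and

$$
\mathbb E[\xi^2]=\mathbb E[V]\le \mathbb E\big[\|f(z)\|^2+\|\nabla f(z)\|_F^2\big]. \tag{1.1}
$$

For twice differentiable $f$ this goes back to Stein [Ste81]. Bellec and Zhang [BZ21, Theorem 2.1] give it in the form above, with one derivative. They use it to construct *SURE for SURE*, an unbiased estimate of the mean squared distance between SURE and the loss that applies to estimators such as the Lasso.

### 1.2. Related work

Stein [Ste81] suggested treating the studentized error of SURE as approximately normal to obtain confidence sets. Confidence sets based on SURE have been justified for specific shrinkage and thresholding estimators [BD98, GW05]. For general estimators, [BZ21, Section 3.2] obtains exact asymptotic coverage when the risk and the expected trace of the squared Jacobian are $o(n)$, and relies on Chebyshev's inequality otherwise.

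The closest result on the law of $\xi$ is in [BZ23]. There $\xi$ is approximated by linear or quadratic functions of $z$, which gives, for instance, a central limit theorem when $\mathbb E\|f\|^2$ dominates $\mathbb E\|\nabla f\|_F^2$. For SURE these two terms are typically of the same order.

In Malliavin calculus, $\xi$ is a Skorohod integral. Üstünel and Zakai [ÜZ95] prove exact normality under a quasi-nilpotence condition, and Privault [Pri15] gives normal approximations for smoother integrands. Mixed normal limits are obtained in [NN10, NNP16] under conditions on $f^\top\nabla\xi$, a quantity that involves second derivatives of $f$. Second order Poincaré inequalities [Cha09] applied to $\xi$ would involve third derivatives. Our bounds involve only the first derivative, and the limits we find need not be mixed normal.

We borrow three tools. Embedding a Gaussian functional through its Doob martingale is the method of Bass [Bas83], and was used on Wiener chaos by Nualart and Peccati [NP05]. Writing a time integral as a forward plus a backward martingale is due to Lyons and Zheng [LZ88]; see also [FPS95]. Encoding a martingale by rapidly increasing frequencies goes back to Bourgain [Bou83], and for Hessians it is the laminate construction, see [BSV13]. The new ingredient is the pair of pointwise identities in Lemma 2.2.

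### 1.3. Motivations

Formula (1.1) determines only the mean of $V$, and it would remain true if any centered variable were added to $V$. When $V$ concentrates, this is enough to interpret it. Concentration is proved in [BZ21] when the Jacobian of the estimator is a projection. For other estimators, the authors point out that tools to control the trace of the squared Jacobian are lacking, and they introduce a conservative version of SURE for SURE that does concentrate.

This leads to our question: *does the realized value of SURE for SURE estimate anything?* If it comes out smaller than its mean, may we trust SURE more on this sample?

### 1.4. Contributions

Our main result is that there are a real Brownian motion $B$ and a stopping time $\tau$ such that

$$
\xi=B_\tau,\qquad 
\mathbb E\big[(\tau-V)^2\big]^{1/2}\le 14\,L\;\mathbb E\big[\|f(z)\|^2+\|\nabla f(z)\|_F^2\big]^{1/2}
$$

for every $L$-Lipschitz $f$. In applications $V$ is of order $n$ and the right-hand side is of order $\sqrt n$. So $V$ plays the role of the sample size in a sequential experiment with an unknown stopping rule.

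- Section 2.1 proves this bound from an exact identity whose expectation is (1.1).
- Section 2.2 shows that no other embedding improves its order, and derives a normal approximation.
- Section 2.3 bounds the variance of $\operatorname{trace}((\nabla f)^2)$.

Section 3 contains the statistical applications.

- Section 3.1 identifies SURE for SURE with the clock of the error of SURE.
- Section 3.2 determines all joint limit laws over convex penalties.
- Section 3.3 computes the worst-case coverage of confidence regions based on SURE for SURE.
- Section 3.4 gives conditions under which the clock is deterministic.

### 1.5. Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for the Euclidean, Frobenius and operator norms, and $\|Y\|_{L_q}=\mathbb E[|Y|^q]^{1/q}$. The Jacobian $\nabla f$ has entries $(\nabla f)_{ik}=\partial_kf_i$. The Gaussian Sobolev space $W^{1,q}$ is the completion of the smooth compactly supported fields under $\|f\|_{1,q}=\big\|\,\|f(z)\|+\|\nabla f(z)\|_F\big\|_{L_q}$. The class $\mathcal S$ consists of smooth fields whose derivatives of every order $k\ge1$ are bounded.

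A stopping time of $B$ may refer to any filtration in which $B$ is a Brownian motion. The standard normal distribution function is $\Phi$. Constants $C$ are absolute, and $C_q$ depends only on $q$.

## 2. Mathematical results

### 2.1. A pathwise Second Order Stein formula

Let $(Z_t)_{0\le t\le1}$ be a standard Brownian motion in $\mathbb R^n$ with $Z_1=z$. Let $\tau=\tau(f)$ be the total quadratic variation of the continuous martingale $\mathbb E[\xi\mid Z_s,\ s\le t]$. By the Dambis–Dubins–Schwarz theorem [RY99, Section V.1], on an enlarged probability space $\tau$ is a stopping time of a real Brownian motion $B$, and

$$
\xi=B_\tau,\qquad \mathbb E[\tau]=\mathbb E[\xi^2]. \tag{2.1}
$$

Every centered square integrable function of $z$ has such a representation. The task is to identify $\tau$, which depends on the whole path of $Z$.

For a vector field $a$, put $\delta_ta(x)=x^\top a(x)-t\operatorname{div}a(x)$. For a matrix field $M$, let $\delta_tM$ be the vector with entries $\delta_t(Me_k)$. Define

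$$
f_t(x)=\mathbb E f(x+\sqrt{1-t}\,z),\qquad J_t=\nabla f_t,\qquad G_t=f_t+\delta_tJ_t .
$$

Given $Z_1$, the reversed path is a Brownian bridge to $0$. Hence

$$
\bar Z_s=Z_{1-s}-Z_1+\int_{1-s}^1 t^{-1}Z_t\,dt
$$

is a Brownian motion in the filtration $\sigma(Z_t,\ t\ge1-s)$.

**Theorem 2.1.** *(i) If $f\in\mathcal S$, then almost surely*

$$
\tau-V=\int_0^1a_t(Z_t)^\top dZ_t+\int_0^1g_{1-s}(Z_{1-s})^\top d\bar Z_s, \tag{2.2}
$$

*where*

$$
a_t=t\big\{2(J_t-J_t^\top)G_t+\delta_t(2J_t^2-J_tJ_t^\top)\big\},\qquad 
g_t=t\big\{2J_tG_t-\delta_t(J_tJ_t^\top)\big\}.
$$

*(ii) If $f$ is $L$-Lipschitz, then*

$$
\|\tau-V\|_{L_2}\le 6L\,\|\xi\|_{L_2}+8L\,\mathbb E\big[\|\nabla f(z)\|_F^2\big]^{1/2}. \tag{2.3}
$$

*If moreover $\nabla f$ is almost everywhere symmetric, then*

$$
\|\tau-V\|_{L_2}\le 6L\,\|\xi\|_{L_2}. \tag{2.4}
$$

*(iii) If $2\le q<\infty$ and $f\in W^{1,2q}$, then*

$$
\|\tau-V\|_{L_q}\le C_q\,\big\|\,\|\nabla f(z)\|_{op}\big\|_{L_{2q}}\,\|f\|_{1,2q}. \tag{2.5}
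$$

The integrands in (2.2) are quadratic in $f$, like $\tau$ and $V$. However, one of their two factors always acts by matrix multiplication, so it costs only an operator norm. This structure comes from the following lemma.

**Lemma 2.2.** *Let $f\in\mathcal S$ and $v_t=t\|f_t\|^2+t^2\operatorname{trace}(J_t^2)$. Then on $[0,1]\times\mathbb R^n$,*

$$
\nabla v_t=2t\big\{J_t^\top G_t-\delta_t(J_t^2)\big\}, \tag{2.6}
$$

$$
\|G_t\|^2-(\partial_t+\tfrac12\Delta)v_t=\delta_t\big\{2J_tG_t-\delta_t(J_tJ_t^\top)\big\}. \tag{2.7}
$$

*Proof.* We drop the subscript $t$. The product rule gives

$$
\delta(Ma)=a^\top\delta M-t\operatorname{trace}(M\nabla a),\qquad \partial_k\,\delta a=a_k+\delta(\partial_ka). \tag{2.8}
$$

Taking $M=J$ and $a=\partial_kf=Je_k$ yields

$$
t\operatorname{trace}(J\,\partial_kJ)=\big(J^\top\delta J-\delta(J^2)\big)_k. \tag{2.9}
$$

Since $\partial_kv=2t(J^\top f)_k+2t^2\operatorname{trace}(J\,\partial_kJ)$, this proves (2.6).

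The operator $\partial_t+\frac12\Delta$ annihilates the entries of $f$ and $J$. Therefore

$$
(\partial_t+\tfrac12\Delta)v=\|f\|^2+t\|J\|_F^2+2t\operatorname{trace}(J^2)+t^2\sum_k\operatorname{trace}\big((\partial_kJ)^2\big). \tag{2.10}
$$

Let $H=\sum_{j,k}J_{jk}\,\partial_j\partial_kf$ and $\Sigma=\sum_{j,k}J_{jk}\,\delta(\partial_j\partial_kf)$. We have $\delta J=G-f$ and $\partial_jG_k=J_{kj}+J_{jk}+\delta(\partial_j\partial_kf)$. The product rule then gives

$$
\begin{aligned}
\delta(JG)&=G^\top(G-f)-t\operatorname{trace}(J^2)-t\|J\|_F^2-t\Sigma,\\
\delta(Jf)&=f^\top(G-f)-t\operatorname{trace}(J^2),\\
t\,\delta H&=t\Sigma-t^2\textstyle\sum_k\operatorname{trace}\big((\partial_kJ)^2\big).
\end{aligned}
$$

Adding these lines and using (2.10), the left-hand side of (2.7) equals $\delta(JG+Jf+tH)$. Finally, (2.8) with $M=J$ and $a=\nabla f_i=J^\top e_i$ reads $\delta(JJ^\top)=J(G-f)-tH$. Hence $JG+Jf+tH=2JG-\delta(JJ^\top)$. ∎

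We now prove Theorem 2.1 (i), and (ii) for smooth fields. The remaining cases are in Appendix A.

*Proof of Theorem 2.1 (i).* The function $\delta_tf_t(x)$ is annihilated by $\partial_t+\frac12\Delta$, has gradient $G_t$ by (2.8), and equals $\xi$ at $(1,Z_1)$. By Itô's formula, $\xi=\int_0^1G_t(Z_t)^\top dZ_t$, so that $\tau=\int_0^1\|G_t(Z_t)\|^2dt$. Since $v_0=0$ and $v_1(Z_1)=V$, Itô's formula and (2.7) give

$$
\tau-V=\int_0^1t^{-1}\delta_tg_t(Z_t)\,dt-\int_0^1\nabla v_t(Z_t)^\top dZ_t .
$$

Comparing Riemann sums with left and right endpoints shows that

$$
\int_0^1g_{1-s}(Z_{1-s})^\top d_sZ_{1-s}=-\int_0^1g_t(Z_t)^\top dZ_t-\int_0^1\operatorname{div}g_t(Z_t)\,dt.
$$

By the definition of $\bar Z$, this is the Lyons–Zheng identity

$$
\int_0^1t^{-1}\delta_tg_t(Z_t)\,dt=\int_0^1g_t(Z_t)^\top dZ_t+\int_0^1g_{1-s}(Z_{1-s})^\top d\bar Z_s .
$$

Since $g_t-\nabla v_t=a_t$ by (2.6), we obtain (2.2). ∎

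*Proof of Theorem 2.1 (ii) for $f\in\mathcal S$.* For a time-dependent field write $[a]^2=\int_0^1\mathbb E\|a_t(Z_t)\|^2dt$. By (2.2) and the Itô isometry in each filtration, $\|\tau-V\|_{L_2}\le[a]+[g]$. Also $[G]=\|\xi\|_{L_2}$ and $\|J_t\|_{op}\le L$.

Let $m(t)=\mathbb E\|J_t(Z_t)\|_F^2$. By Itô's formula, $m'(t)=\sum_k\mathbb E\|\partial_kJ_t(Z_t)\|_F^2$. If $M_t$ is $J_t^2$ or $J_tJ_t^\top$, then

$$
\|M_t\|_F\le\|J_t\|_{op}\|J_t\|_F,\qquad \|\partial_kM_t\|_F\le2\|J_t\|_{op}\|\partial_kJ_t\|_F. \tag{2.11}
$$

Applying (1.1), rescaled to $N(0,tI_n)$, to each column of $M_t$ gives

$$
\mathbb E\|\delta_tM_t(Z_t)\|^2\le L^2\{t\,m(t)+4t^2m'(t)\}. \tag{2.12}
$$

Hence $[t\,\delta_tM_t]^2\le4L^2\int_0^1(t^4m(t))'\,dt=4L^2m(1)$. It follows that

$$
[g]\le2L\|\xi\|_{L_2}+2L\sqrt{m(1)},\qquad [a]\le4L\|\xi\|_{L_2}+6L\sqrt{m(1)},
$$

which gives (2.3). In the symmetric case $a_t=t\,\delta_t(J_t^2)$, so $[a]\le2L\sqrt{m(1)}$. In that case also $m(1)\le\mathbb E[\xi^2]$ by (1.1), and (2.4) follows. ∎

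### 2.2. Sharpness and normal approximation

No other embedding improves the order of (2.4).

**Proposition 2.3.** *Let $f(x)=x$, so that $L=1$. Suppose $\xi=B_T$ for some Brownian motion $B$ and stopping time $T$ on the same probability space as $z$. Then $\|T-V\|_{L_2}\ge\frac13\|\xi\|_{L_2}$.*

*Proof.* We may assume $\mathbb E[T^2]<\infty$. Here $\xi=\|z\|^2-n$ and $V=\xi+2n$, so $\mathbb E[\xi V]=\mathbb E[\xi^2]=2n$. Optional stopping of $B_t^3-3tB_t$ gives $\mathbb E[\xi T]=\mathbb E[\xi^3]/3=8n/3$. Thus $\mathbb E[\xi(T-V)]=\mathbb E[\xi^2]/3$, and the Cauchy–Schwarz inequality concludes. ∎

For $R=\mathbb E[\xi^2]$, the Itô isometry gives $\mathbb E[(B_\tau-B_R)^2]=\mathbb E|\tau-R|$. This coupling and (2.3) prove the following bound on the quadratic Wasserstein distance $W_2$.

**Corollary 2.4.** *If $f$ is $L$-Lipschitz and $R=\mathbb E[\xi^2]>0$, then*

$$
W_2^2\big(\xi/\sqrt R,\ N(0,1)\big)\le\mathbb E\Big|\frac VR-1\Big|+\frac{14L}{R}\,\mathbb E\big[\|f(z)\|^2+\|\nabla f(z)\|_F^2\big]^{1/2}.
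$$

### 2.3. The variance of the trace term

For Lipschitz $f$, the term $\|f(z)\|^2$ in $V$ is controlled by Gaussian concentration. Identity (2.9) also gives control of the other term. Let $n\ge2$, let $(z,z')$ be jointly Gaussian with standard marginals and $\mathbb E[z'z^\top]=(1-1/n)I_n$, and set

$$
D(f)=\mathbb E\|\nabla f(z)-\nabla f(z')\|_F^2.
$$

**Proposition 2.5.** *If $f$ is $L$-Lipschitz, then*

$$
\operatorname{Var}\big[\operatorname{trace}((\nabla f(z))^2)\big]\le nL^2\{72L^2+40D(f)\}.
$$

Note that $\mathbb E\|z-z'\|^2=2$. For $L=1$, the trace can therefore fluctuate on the scale $n$ only if a perturbation of bounded total length changes the Jacobian by an amount comparable to its largest possible Frobenius norm.

*Proof.* Let $t=1-1/n$ and $Q_s=\operatorname{trace}(J_s^2)$. For $s<1$ we have $f_s\in\mathcal S$, so (2.9) and (2.12) apply at time $t$. We may take $z$ and $z'$ conditionally independent given $Z_t$. Then

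$$
m(1)-m(t)=\mathbb E\|J_1(Z_1)-J_t(Z_t)\|_F^2=D(f)/2 .
$$

Each $\partial_kJ_s(Z_s)$ is a martingale on $[0,1)$, so $m'$ is nondecreasing and $m'(t)\le nD(f)/2$. By (2.9), $t\nabla Q_t=2\{J_t^\top\delta_tJ_t-\delta_t(J_t^2)\}$. The Gaussian Poincaré inequality, (1.1) and (2.12) now give

$$
\operatorname{Var}[Q_t(Z_t)]\le t\,\mathbb E\|\nabla Q_t(Z_t)\|^2\le36L^2\{m(t)+t\,m'(t)\}\le36nL^4+18nL^2D(f).
$$

Moreover, $|Q_1(Z_1)-Q_t(Z_t)|\le2L\sqrt n\,\|J_1(Z_1)-J_t(Z_t)\|_F$, so this difference has second moment at most $2nL^2D(f)$. We conclude with $\operatorname{Var}[Y_1+Y_2]\le2\operatorname{Var}[Y_1]+2\mathbb E[Y_2^2]$. ∎

## 3. Statistical applications

### 3.1. SURE for SURE estimates the clock

We observe $y=\mu+z$, with the known noise level normalized to one. For a Lipschitz estimator $\hat\mu=\hat\mu(y)$, let

$$
\mathrm{SURE}=\|y-\hat\mu\|^2+2\operatorname{div}\hat\mu-n,\qquad \xi=\mathrm{SURE}-\|\hat\mu-\mu\|^2 .
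$$

SURE for SURE and its conservative version [BZ21, Section 3.1] are

$$
\hat R=4\|y-\hat\mu\|^2+4\operatorname{trace}((\nabla\hat\mu)^2)-2n,\qquad 
\hat R'=4\|y-\hat\mu\|^2+4\operatorname{div}\hat\mu-2n .
$$

Write $R=\mathbb E[\hat R]=\mathbb E[\xi^2]$ and $R'=\mathbb E[\hat R']$.

Let $\mathcal C_n$ be the class of 1-Lipschitz estimators whose Jacobian is almost everywhere symmetric and positive semi-definite. By Moreau's theorem [Mor65], these are exactly the maps

$$
y\mapsto\operatorname*{arg\,min}_x\ \{\|y-x\|^2/2+\operatorname{pen}(x)\}
$$

with $\operatorname{pen}$ proper, closed and convex. The class contains the fitted values of convex penalized least squares for every design matrix [BZ21, Section 3.1.2].

**Theorem 3.1.** *For every $\mu$ and every Lipschitz $\hat\mu$, we have $\xi=B_\tau$ for a Brownian motion $B$ and a stopping time $\tau$ with the following properties.*

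*(i) If $\hat\mu$ is $L$-Lipschitz, then $\|\tau-\hat R\|_{L_2}\le C(1+L)^2\sqrt{R+n}$.*

*(ii) If $\hat\mu\in\mathcal C_n$, then $\|\tau-\hat R\|_{L_2}\le8\sqrt R+\sqrt{2n}$. Furthermore $\max(R,n)\le R'\le R+n$, and for $2\le q<\infty$,*

$$
\|\tau-\hat R\|_{L_q}+\|\hat R'-R'\|_{L_q}+\big\|\operatorname{dist}(\tau,[R'-n,R'])\big\|_{L_q}\le C_q\sqrt{R'}. \tag{3.1}
$$

*Proof.* Let $h(z)=z-2(\hat\mu(\mu+z)-\mu)$. Then $\xi=\xi(h)$, and we take $\tau=\tau(h)$. Substituting $y-\hat\mu=(z+h)/2$ and $\nabla\hat\mu=(I_n-\nabla h)/2$ gives

$$
\hat R=V(h)+2\xi+(\|z\|^2-n),\qquad \hat R'=\|h\|^2+n+2\xi+(\|z\|^2-n). \tag{3.2}
$$

As $h$ is $(1+2L)$-Lipschitz, (i) follows from (2.3).

If $\hat\mu\in\mathcal C_n$, then $h$ is 1-Lipschitz with symmetric Jacobian, and (2.4) gives the first claim of (ii). Moreover,

$$
\|h\|^2\le V(h)\le\|h\|^2+n,\qquad \mathbb E\|h\|^2=R'-n, \tag{3.3}
$$

which gives the bounds on $R'$. The variables $\|h\|^2-\mathbb E\|h\|^2$ and $\|z\|^2-n$ have $L_q$ norm at most $C_q\sqrt{R'}$ by Gaussian concentration, which also gives $\|h\|_{1,2q}\le C_q\sqrt{R'}$. The same bound then holds for $\tau-V(h)$ by (2.5), and for $\xi$ by Meyer's inequality (A.1). Now (3.1) follows from (3.2) and (3.3). ∎

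*Remark 3.1.* For two estimators in $\mathcal C_n$, the difference of their SUREs minus the difference of their losses is $\xi(f)$ with $f=2(\hat\mu^{(2)}-\hat\mu^{(1)})$. The corresponding SURE for SURE $\hat R^{\rm diff}$ of [BZ21, Section 3.1.3] is exactly $V(f)$. Since $f$ is 2-Lipschitz, (2.4) gives $\|\tau-\hat R^{\rm diff}\|_{L_2}\le12\,\mathbb E[\hat R^{\rm diff}]^{1/2}$, with no dependence on $n$.

### 3.2. The limit laws of SURE

By (3.1), the clock essentially lies in a window of length $n$ whose right endpoint is estimated by $\hat R'$. If $R'/n\to\infty$, the window is negligible and $\xi/\sqrt{\hat R}$ is asymptotically standard normal. In the remaining regime, the window is the only constraint.

**Theorem 3.2.** *Let $b\ge1$ and let $\nu$ be a probability measure on $\mathbb R^2$. The following are equivalent.*

*(a) There are $\mu_n\in\mathbb R^n$ and $\hat\mu_n\in\mathcal C_n$ such that $R'/n\to b$ and $(\xi/\sqrt n,\ \hat R/n)$ converges in distribution to $\nu$.*

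*(b) $\nu$ is the law of $(B_T,T)$ for a Brownian motion $B$ and a stopping time $T$ with values in $[b-1,b]$.*

The proof is in Appendix B. Taking $T$ non-constant shows that SURE for SURE can be inconsistent for $R$ within $\mathcal C_n$. The difficulty noted in [BZ21] therefore cannot be removed in general.

The error of SURE can even be asymptotically uniform. Indeed, for a scalar standard normal $\zeta$, the variable $\sqrt{2\pi}\,(\Phi(\zeta)-1/2)$ is a centered 1-Lipschitz function of $\zeta$. Its Doob martingale has quadratic variation at most one, so it equals $B_T$ with $T\le1$.

### 3.3. Confidence regions based on SURE for SURE

Let $\varphi:[0,1]\to(0,\infty)$ be continuous, and extend it to $\mathbb R$ by its values at the endpoints. Consider the confidence ball for $\mu$ defined by

$$
\|\hat\mu-\mu\|^2\le\mathrm{SURE}+\sqrt{\hat R'}\;\varphi(\hat R/\hat R'), \tag{3.4}
$$

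where the last term is zero if $\hat R'\le0$.

**Theorem 3.3.** *Let all suprema be over $\mu\in\mathbb R^n$ and $\hat\mu\in\mathcal C_n$.*

*(i) For every $\varphi$ as above,*

$$
\lim_{n\to\infty}\sup\,\mathbb P\{(3.4)\text{ fails}\}=\mathbb P\{B_t\ge\varphi(t)\text{ for some }t\in[0,1]\}.
$$

*(ii) For all $c>0$, $\epsilon>0$ and $n\ge1$,*

$$
\sup\,\mathbb P\Big\{\|\hat\mu-\mu\|^2>\mathrm{SURE}+c\sqrt{\hat R'_+}\Big\}\le2\{1-\Phi(c)\}+C_\epsilon\,n^{-1/2+\epsilon},
$$

*and the left-hand side converges to $2\{1-\Phi(c)\}$.*

*(iii) For every $c>0$,*

$$
\lim_{n\to\infty}\sup\,\mathbb P\Big\{\|\hat\mu-\mu\|^2>\mathrm{SURE}+c\sqrt{\hat R_+}\Big\}=1 .
$$

The proof is in Appendix C. By (ii), $\mathrm{SURE}+1.96\sqrt{\hat R'_+}$ is an asymptotic 95% upper confidence bound for the loss, uniformly over means, designs and convex penalties. The constant cannot be lowered: the usual one-sided value $1.645$ has worst-case coverage 90%.

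Parts (i) and (iii) answer the second question of Section 1.3. A small value of SURE for SURE does justify a smaller confidence ball, but only to the extent allowed by a sequential test, such as those of [RS70]. The boundary $c\sqrt t$ is excluded by the law of the iterated logarithm.

### 3.4. Deterministic clocks and the Elastic Net

The estimators constructed in Appendix B have rapidly oscillating Jacobians, as Proposition 2.5 requires. Without such oscillations, normal quantiles are correct. Write $D$ for the quantity $D(f)$ of Section 2.3 with $f=\hat\mu(\mu+\cdot)$.

**Corollary 3.4.** *Consider a sequence of problems with $n\to\infty$.*

*(i) Suppose the estimators are $L$-Lipschitz for a fixed $L$, that $R/\sqrt n\to\infty$, and that $\hat R/R\to1$ in probability. Then $\xi/\sqrt{\hat R}$ converges in distribution to $N(0,1)$.*

*(ii) If $\hat\mu\in\mathcal C_n$, then $\operatorname{Var}[\hat R]\le C(R+n+nD)$. Hence (i) applies whenever $n(1+D)=o(R^2)$.*

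*Proof.* In (i), Theorem 3.1 (i) gives $\tau/R\to1$ in probability. Thus $(B_\tau-B_R)/\sqrt R\to0$ in probability. For (ii), (3.2) gives $\hat R=\hat R'-n+\operatorname{trace}((\nabla h)^2)$. Apply (3.1) to the first term and Proposition 2.5 to the last, noting that $D(h)=4D$. ∎

For projection-valued Jacobians, the hypotheses of (i) are supplied by [BZ21, Section 3.1.2]. Part (ii) reaches other estimators. For $X\in\mathbb R^{n\times p}$ and $\lambda,\gamma>0$, consider the Elastic Net

$$
\hat\beta=\operatorname*{arg\,min}_{\beta\in\mathbb R^p}\ \big\{\|y-X\beta\|^2/2+\lambda\|\beta\|_1+\gamma\|\beta\|^2/2\big\},\qquad \hat\mu=X\hat\beta .
$$

**Proposition 3.5.** *Let $\kappa=1+\|X\|_{op}^2/\gamma$. For all $\mu$, $X$, $\lambda$ and $n\ge2$, the Elastic Net satisfies $D\le Cp\kappa\sqrt{\log(n)/n}$. Consequently, if $R/n$ is bounded away from zero and $p\kappa=o(n^{3/2}/\sqrt{\log n})$, then $\hat R/R\to1$ in $L_2$ and $\xi/\sqrt{\hat R}$ is asymptotically standard normal.*

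The proof is in Appendix D. No sparsity of the signal or randomness of the design is assumed.

## Appendix A. Non-smooth fields

By the Kunita–Watanabe inequality, $|\tau(f)^{1/2}-\tau(\tilde f)^{1/2}|\le\tau(f-\tilde f)^{1/2}$. Together with (2.1) and (1.1), this shows that $f\mapsto\tau(f)-V(f)$ is continuous from $W^{1,2}$ to $L_1$. By Fatou's lemma, moment bounds on $\tau-V$ therefore pass to limits in $W^{1,2}$.

*Proof of Theorem 2.1 (ii).* The fields $x\mapsto\mathbb Ef(x+z/k)$ belong to $\mathcal S$, are $L$-Lipschitz, and converge to $f$ in $W^{1,2}$ as $k\to\infty$. Their Jacobians are symmetric if that of $f$ is. The smooth case applies. ∎

*Proof of Theorem 2.1 (iii).* By density we may assume $f\in\mathcal S$. We use two standard results.

The first is the Burkholder–Davis–Gundy (BDG) inequality for continuous martingales in Euclidean space, whose constants do not depend on the dimension [KS91].

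The second is Meyer's inequality [Nua06, Proposition 1.5.7]. Let $\mathfrak H=L_2([0,1];\mathbb R^n)$, and let $\mathbf D$ and $\boldsymbol\delta$ be the Malliavin derivative and the Skorohod integral of $Z$. If $\mathfrak K$ is a separable Hilbert space, $1<q<\infty$ and $U\in\mathbb D^{1,q}(\mathfrak H\otimes\mathfrak K)$, then

$$
\|\boldsymbol\delta U\|_{L_q(\mathfrak K)}\le C_q\big\{\|U\|_{L_q(\mathfrak H\otimes\mathfrak K)}+\|\mathbf DU\|_{L_q(\mathfrak H\otimes\mathfrak H\otimes\mathfrak K)}\big\}. \tag{A.1}
$$

In particular, $\|\xi(f)\|_{L_q}\le C_q\|f\|_{1,q}$.

Let $\Lambda=\sup_t\|J_t(Z_t)\|_{op}$. Since $J_t(Z_t)$ is a martingale, Doob's inequality gives $\|\Lambda\|_{L_{2q}}\le2\big\|\,\|\nabla f(z)\|_{op}\big\|_{L_{2q}}$. Applying BDG to each integral in (2.2),

$$
\|\tau-V\|_{L_q}\le C_q\|\Lambda\tau^{1/2}\|_{L_q}+C_q\max_{M\in\{J^2,\,JJ^\top\}}\Big\|\Big(\int_0^1\|\delta_tM_t(Z_t)\|^2dt\Big)^{1/2}\Big\|_{L_q}.
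$$

For the first term, use Hölder's inequality and $\|\tau^{1/2}\|_{L_{2q}}\le C_q\|\xi\|_{L_{2q}}\le C_q\|f\|_{1,2q}$.

For the second term, take $\mathfrak K=\mathfrak H$ and $U(s,i;t,k)=1_{\{s\le t\}}(M_t(Z_t))_{ik}$. Then $(\boldsymbol\delta U)(t,\cdot)=\delta_tM_t(Z_t)$, so the second term is the left-hand side of (A.1). By (2.11),

$$
\|U\|\le\Lambda\sup_t\|J_t(Z_t)\|_F,\qquad 
\|\mathbf DU\|\le2\Lambda\Big(\int_0^1\sum_k\|\partial_kJ_t(Z_t)\|_F^2\,dt\Big)^{1/2}.
$$

The factors multiplying $\Lambda$ are the maximal function and the square function of the martingale $J_t(Z_t)$. By Doob and BDG, both have $L_{2q}$ norm at most $C_q\|f\|_{1,2q}$. Hölder's inequality completes the proof. ∎

## Appendix B. Proof of Theorem 3.2

*Proof that (a) implies (b).* Take $(B,\tau)$ from Theorem 3.1, and set $B^n_t=n^{-1/2}B_{nt}$ and $T_n=\tau/n$. By (3.1), both $T_n-\hat R/n$ and $\operatorname{dist}(T_n,[b-1,b])$ tend to zero in probability. Hence, along a subsequence, $(B^n,T_n)$ converges in law in $C[0,\infty)\times[0,\infty)$ to a pair $(B,T)$ with $T\in[b-1,b]$. Evaluation is continuous, so $\nu$ is the law of $(B_T,T)$.

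For each $t$, the pair $(B^n_{\cdot\wedge t},T_n\wedge t)$ is independent of $B^n_{t+\cdot}-B^n_t$, and independence passes to weak limits. Thus $B$ is a Brownian motion for $\mathcal G_t=\sigma(B_{\cdot\wedge t},T\wedge t)$, and hence for $\mathcal G_{t+}$. Since $\{T<t\}\in\mathcal G_t$, $T$ is a stopping time of $\mathcal G_{t+}$. ∎

The converse requires the following lemma, which realizes a stopped random walk as a Laplacian.

**Lemma B.1.** *Let $d=n-2\ge1$, $\zeta=(z_{n-1},z_n)$ and $\eta\in(0,1)$. For $k\le d$, let $\Theta_k:\mathbb R^{k+1}\to\{0,1\}$ be Borel. Then there exist independent symmetric signs $r_1,\dots,r_d$, which are functions of $(z_1,\dots,z_d)$, and a smooth $u:\mathbb R^n\to\mathbb R$ with $\|\nabla u\|\le\eta$ and $\|\nabla^2u\|_{op}\le1$ everywhere, such that*

$$
\mathbb E\big\|\nabla^2u(z)+\operatorname{diag}(\theta_1r_1,\dots,\theta_dr_d,0,0)\big\|_F\le\eta,\qquad \theta_k=\Theta_k(\zeta,r_1,\dots,r_{k-1}).
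$$

*Proof.* Let $\epsilon=\eta/(3n+1)$. For frequencies $\omega_k\ge1$ to be chosen last, set $r_k=\operatorname{sgn}\sin(\omega_kz_k)$. These are independent symmetric signs, so the law of $(\zeta,r)$ does not depend on the frequencies. Choose smooth compactly supported functions $\tilde\Theta_k$ with values in $[0,1-\epsilon]$ such that $\mathbb E|\tilde\Theta_k(\zeta,r_{<k})-\theta_k|\le2\epsilon$.

Let $s(x)=\tanh(K\sin x)$ and $s_k=s(\omega_kz_k)$. For every $\omega_k\ge1$, the density of $\omega_kz_k$ modulo $2\pi$ is at most $(2\pi)^{-1}+(2\pi)^{-1/2}$. Hence $\mathbb E|s_k-r_k|\to0$ as $K\to\infty$, uniformly in the frequencies. Since the $\tilde\Theta_k$ are Lipschitz, we can fix $K$ so that, for all $k$ and all frequencies,

$$
\mathbb E\big|\tilde\Theta_k(\zeta,s_{<k})\,s_k-\theta_kr_k\big|\le3\epsilon .
$$

The function $s$ has mean zero over a period, so there is a smooth periodic $\psi$ with $\psi''=-s$. Define

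$$
u=\sum_{k=1}^du_k,\qquad u_k(z)=\tilde\Theta_k(\zeta,s_{<k})\;\omega_k^{-2}\,\psi(\omega_kz_k).
$$

The first factor of $u_k$ does not depend on $\omega_k$ and has bounded first and second derivatives. With $\omega_1,\dots,\omega_{k-1}$ fixed, it follows that

$$
\|\nabla u_k\|+\big\|\nabla^2u_k+\tilde\Theta_k(\zeta,s_{<k})\,s_k\,e_ke_k^\top\big\|_F=O(1/\omega_k)
$$

uniformly on $\mathbb R^n$. Choose $\omega_1,\dots,\omega_d$ in this order so that each left-hand side is at most $\epsilon/n$. Then $\|\nabla u\|\le\epsilon$ and $\|\nabla^2u\|_{op}\le(1-\epsilon)+\epsilon$, and the expectation in the statement is at most $(3d+1)\epsilon\le\eta$. ∎

*Proof that (b) implies (a).* Let $a=b-1$ and $d=n-2$, and let $(\mathcal G_t)$ be the filtration of $B$ and $T$.

**Step 1: discretization.** Put $\rho_0=a$ and

$$
\rho_k=\inf\{t\ge\rho_{k-1}:|B_t-B_{\rho_{k-1}}|=n^{-1/2}\},\qquad r_k=\sqrt n\,(B_{\rho_k}-B_{\rho_{k-1}}).
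$$

The $r_k$ are independent symmetric signs, independent of $B_a$. The increments $\rho_k-\rho_{k-1}$ are i.i.d. with mean $1/n$ and variance $O(n^{-2})$. By Kolmogorov's inequality, $\max_{k\le d}|\rho_k-a-k/n|\to0$ in probability.

Let $N=d\wedge\min\{k\ge0:\rho_k\ge T\}$. Since $a\le T\le a+1$, both $\rho_N$ and $a+N/n$ converge to $T$ in probability. By continuity of $B$,

$$
\Big(B_a+n^{-1/2}\sum_{k\le N}r_k,\ \ a+N/n\Big)\to(B_T,T)\quad\text{in probability.} \tag{B.1}
$$

**Step 2: a predictable representation.** For $k<d$, the event $\{N\le k\}$ belongs to $\mathcal G_{\rho_k}$, and $(r_{k+1},\dots,r_d)$ is independent of $\mathcal G_{\rho_k}$. Hence

$$
\mathbb P(N\le k\mid B_a,r_1,\dots,r_d)=F_k(B_a,r_1,\dots,r_k)
$$

for a Borel function $F_k$. These values are almost surely nondecreasing in $k$. Define

$$
\Theta_k(\zeta,r_1,\dots,r_{k-1})=1\big\{\Phi(z_{n-1})>F_{k-1}(\sqrt a\,z_n,r_1,\dots,r_{k-1})\big\}.
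$$

Apply Lemma B.1 to these functions with $\eta=1/n$, and from now on let $r_k$ and $\theta_k$ be the variables it provides. The sequence $(\theta_k)$ is nonincreasing. Given $(z_n,r)$, its sum has distribution function $(F_k)$. Therefore

$$
\Big(\sqrt a\,z_n+n^{-1/2}\sum_k\theta_kr_k,\ \ a+n^{-1}\sum_k\theta_k\Big) \tag{B.2}
$$

has the same law as the left-hand side of (B.1).

**Step 3: the estimator.** Set $\mu_n=0$ and

$$
\hat\mu_n(y)=\tfrac12\big\{y-\nabla u(y)-\sqrt{an}\,e_n\big\}.
$$

Its Jacobian is symmetric with spectrum in $[0,1]$, so $\hat\mu_n\in\mathcal C_n$. The field in (3.2) is $h=\nabla u+\sqrt{an}\,e_n$. By Lemma B.1,

$$
\xi=\sqrt{an}\,z_n+\sum_k\theta_kr_k+o_{\mathbb P}(1),\qquad V(h)=an+\sum_k\theta_k+o_{\mathbb P}(1),
$$

and $R'=n+\mathbb E\|h\|^2=bn+o(1)$. By (3.2), $\hat R=V(h)+O_{\mathbb P}(\sqrt n)$. Thus $(\xi/\sqrt n,\hat R/n)$ differs from (B.2) by $o_{\mathbb P}(1)$, and it converges in law to $(B_T,T)$. ∎

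## Appendix C. Proof of Theorem 3.3

(i) When $\hat R'>0$, (3.4) fails exactly when $-\xi/\sqrt{\hat R'}>\varphi(\hat R/\hat R')$.

For the upper bound, take any sequence $(\mu_n,\hat\mu_n)$ and let $T_n=\tau/R'$. By (3.1) and $R'\ge n$, the variables $\hat R'/R'-1$, $\hat R/\hat R'-T_n$ and $(T_n-1)_+$ tend to zero in probability. The function $\varphi$ is bounded and uniformly continuous. By Brownian scaling, for each $\eta>0$ the failure probability is therefore at most

$$
\mathbb P\Big\{\max_{t\le1+\eta}\big(-B_t-\varphi(t)\big)\ge-\eta\Big\}+o(1).
$$

As $\eta\downarrow0$, the probability in this display decreases to $\mathbb P\{Y\ge0\}$, where $Y=\max_{t\le1}(-B_t-\varphi(t))$.

For the lower bound, apply Theorem 3.2 with $b=1$ and

$$
T=1\wedge\inf\{t:-B_t\ge\varphi(t)+\eta\}.
$$

Along the resulting sequence, $\hat R'/n\to1$ in probability by (3.1). By the portmanteau theorem, the lower limit of the failure probability is at least $\mathbb P\{-B_T>\varphi(T)\}\ge\mathbb P\{Y\ge\eta\}$. Letting $\eta\downarrow0$ gives the lower bound $\mathbb P\{Y>0\}$.

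It remains to check that $\mathbb P\{Y=0\}=0$. Since $\varphi(0)>0$, the event $\{Y=0\}$ forces the maximum over $[1/k,1]$ to vanish for some integer $k$. That maximum is $-B_{1/k}$ plus an independent variable, so it has no atoms. The symmetry of $B$ completes the proof of (i).

(ii) The limit follows from (i) with $\varphi\equiv c$ and the reflection principle. For the bound, let $\eta=n^{-1/2+\epsilon}$, which we may assume is at most $1/2$. Apply (3.1) with $q=\max(2,1/\epsilon)$ and Markov's inequality. Outside an event of probability $C_\epsilon/n$, we have

$$
\tau\le(1+\eta)R'\qquad\text{and}\qquad\hat R'\ge(1-\eta)R' .
$$

Failure then implies $\max_{t\le(1+\eta)R'}(-B_t)\ge c\sqrt{(1-\eta)R'}$. By the reflection principle, this has probability at most

$$
2\{1-\Phi((1-\eta)c)\}\le2\{1-\Phi(c)\}+C\eta .
$$

(iii) Repeat the lower bound argument of (i) with the boundary $c\sqrt t$ and the open set $\{(x,t):-x>c\sqrt{t_+}\}$. The lower limit of the supremum is at least $\mathbb P\{-B_t>c\sqrt t\text{ for some }t\le1\}$. This equals one by the law of the iterated logarithm at zero. ∎

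## Appendix D. Proof of Proposition 3.5

We may assume that the columns $x_j$ of $X$ are nonzero. Let $\ell_j(y)=x_j^\top(y-\hat\mu(y))/\|x_j\|$. By the KKT conditions, the support of $\hat\beta$ is $S=\{j:|\ell_j(y)|>\lambda/\|x_j\|\}$. By the Jacobian formula in [BZ21, Section 3.5.3] and the Woodbury identity, almost everywhere

$$
I_n-\nabla\hat\mu=A_S:=(I_n+X_SX_S^\top/\gamma)^{-1},\qquad \kappa^{-1}I_n\preceq A_S\preceq I_n .
$$

Let $S'$ be the support at $y'=\mu+z'$. The matrix $A_S-A_{S'}$ has rank at most $|S\triangle S'|$ and operator norm at most one. Hence $D\le\mathbb E|S\triangle S'|$.

The function $\ell_j$ is 1-Lipschitz and increases at rate at least $1/\kappa$ in the direction $x_j/\|x_j\|$. Conditioning on the component of $z$ orthogonal to $x_j$ gives $\mathbb P\{\ell_j(y)\in I\}\le\kappa|I|/\sqrt{2\pi}$ for every interval $I$.

Next, $(z-z')/2\sim N(0,I_n/(2n))$ is independent of $z+z'$. Given $z+z'$, the difference $\ell_j(y)-\ell_j(y')$ is an odd 2-Lipschitz function of $(z-z')/2$. Gaussian concentration yields $\mathbb P\{|\ell_j(y)-\ell_j(y')|>\eta\}\le2e^{-n\eta^2/4}$.

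If $j\in S\triangle S'$, then either this last event occurs or $\ell_j(y)$ is within $\eta$ of $\pm\lambda/\|x_j\|$. Thus

$$
\mathbb P\{j\in S\triangle S'\}\le4\kappa\eta/\sqrt{2\pi}+2e^{-n\eta^2/4}.
$$

Taking $\eta=\sqrt{2\log(n)/n}$ and summing over $j$ proves the bound on $D$. The remaining claims follow from Corollary 3.4. ∎
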